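\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\numberwithin{equation}{section}
\numberwithin{algorithm}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\var}{\R_{\le r}^{m\times n}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dd}{\mathrm{D}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\s}{s}

\title{Computing Bouligand stationary points at an accelerated rate\\ in low-rank optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
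This paper studies how fast a first-order method can approach Bouligand stationarity on the variety of $m$-by-$n$ real matrices of rank at most $r$. The CRFDR algorithm of Olikier and Absil accumulates only at Bouligand stationary points, avoids large singular value decompositions (SVDs), and reaches accuracy $\eps$ in $O(\eps^{-2})$ steps. The algorithm proposed here has these three properties under the same hypotheses, for a more demanding measure of stationarity. If the Hessian of the objective is Lipschitz continuous, then it needs only $O(\eps^{-2+1/(20r-21)}\log(1/\eps))$ steps for every $r\ge2$, and $O(\eps^{-7/4}\log(1/\eps))$ steps if $r=1$ or if the objective is convex and the iterates are bounded. No lower bound on the singular values of the iterates is assumed, no Lipschitz constant has to be known, and the constants are polynomial in the dimensions. Finally, for every $r\ge2$, zero-respecting first-order methods are shown to need $\eps^{-11/6+o(1)}$ gradients in the worst case. Thus, the exponent $7/4$ of unconstrained optimization is out of their reach on the variety.
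\end{abstract}

\section{Introduction}
\label{sec:Introduction}
Let $m$, $n$, and $r<\min\{m,n\}$ be positive integers, and let $f:\R^{m\times n}\to\R$ have a locally Lipschitz continuous gradient. The subject of this paper is the problem
\begin{equation}
\label{eq:Problem}
\min_{X\in\var}f(X),\qquad \var:=\{X\in\R^{m\times n}\mid\rank X\le r\},
\end{equation}
and the goal is to find a Bouligand stationary (B-stationary) point. The following is known. (i) The line-search methods of \cite{SU15} can converge to a matrix of rank smaller than $r$ that is not B-stationary, although the usual measure of B-stationarity tends to zero \cite{LKB23,OA23}. (ii) This failure is excluded for the methods of \cite{LKB23,OGA,OA23}, for projected gradient descent \cite{OW}, and for its recent variant with momentum \cite{LS26}. (iii) It is also excluded for the ERFDR class of Olikier and Absil, whose member CRFDR only decomposes matrices with at most $r$ rows or columns \cite[Theorem~4.2 and \S7]{OA24}. (iv) Along a bounded ERFDR sequence, the usual measure drops below $\eps$ within $O(\eps^{-2})$ iterations \cite[Theorem~4.3]{OA24}.

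Without constraints, $\eps^{-2}$ is the optimal dimension-free bound if only the gradient is Lipschitz continuous \cite{CDHS1}. It drops to $\eps^{-7/4}$ if the Hessian is also Lipschitz continuous \cite{CDHS18,LL23,MT}, and this is again optimal \cite{Zhou26}. Constraints can cancel that gain entirely: on polytopes, deterministic first-order methods can need $\Omega(\eps^{-2})$ gradients even for quadratic objectives \cite{HMT26}. Acceleration on manifolds \cite{CB23} requires bounded curvature, whereas the curvature of $\var$ at $X$ grows like $1/\sigma_r(X)$. Faster rates for definable objectives, such as that of \cite{Josz23} for unconstrained gradient descent, come with constants that are not controlled by Lipschitz constants. We know of no bound for \eqref{eq:Problem} with an exponent smaller than $2$ and constants polynomial in the dimensions that allows $\sigma_r$ to be arbitrarily small along the iterates.

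This paper provides such a bound. It introduces AERFDR, where ``A'' stands for ``accelerated'', which can be built on any ERFDR map, in particular on the CRFDR map. AERFDR accumulates only at B-stationary points. It reports a point of accuracy $O(\eps)$ after a number of steps of the following order (Theorem~\ref{thm:Main} and Corollary~\ref{coro:Bounded}), a step being about as expensive as an ERFDR iteration.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
Hypothesis (bounded iterates) & \cite{OA24} & AERFDR\\
\hline
$\nabla f$ locally Lipschitz & $\eps^{-2}$ & $\eps^{-2}$\\
$\nabla^2f$ locally Lipschitz, $r\ge2$ & $\eps^{-2}$ & $\eps^{-2+1/(20r-21)}\log(1/\eps)$\\
$\nabla^2f$ locally Lipschitz, $f$ convex or $r=1$ & $\eps^{-2}$ & $\eps^{-7/4}\log(1/\eps)$\\
\hline
\end{tabular}
\end{center}
The last row covers least-squares and logistic losses for every rank. Accuracy is measured by a quantity that dominates the usual measure and, unlike it, cannot tend to zero along a sequence converging to a nonstationary point. The gain in the second row is small, but it cannot be raised to that of the third row in a dimension-free way: for every $r\ge2$, the exponent of a zero-respecting first-order method is at least $11/6$ (Theorem~\ref{thm:Lower}).

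The idea is as follows. Where $\sigma_r$ is much larger than $\eps$, momentum gives a speedup by known arguments. Elsewhere, either rank reduction yields a large decrease or the whole gradient is small. In the latter case, the algorithm locates a wide gap among the singular values and applies momentum to the part of the iterate above the gap. If this fails too, then there is a nearby point where the gradient is small and almost orthogonal to the chords leading to other such points. By the trapezoidal rule, all such points in a suitable ball have almost the same objective value, so a descent method meets few of them. Since the gap can move, the balls are nested.

Several ingredients are borrowed. The heavy-ball method without friction, restarted and averaged, is that of Marumo and Takeda \cite{MT}; see also \cite{LL23}. The scaling of the factors is that of \cite{TMC21}. Confining a nonconvex problem to a ball by a proximal term is standard; see, e.g., \cite{CDHS18}. The new ingredients are the gap argument (Proposition~\ref{prop:GAP}) and the use of a small singular value as a source of hardness (Section~\ref{sec:Lower}).

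Section~\ref{sec:Preliminaries} contains preliminaries. Sections~\ref{sec:HB} and~\ref{sec:Maps} define and analyze the maps from which AERFDR is assembled in Section~\ref{sec:AERFDR}. The lower bound is proven in Section~\ref{sec:Lower}, the cost of a step is discussed in Section~\ref{sec:Cost}, and Section~\ref{sec:Conclusion} concludes.

\section{Preliminaries}
\label{sec:Preliminaries}
The Frobenius inner product and norm are denoted by $\ip{\cdot}{\cdot}$ and $\norm{\cdot}$, the singular values by $\sigma_1\ge\sigma_2\ge\cdots$, and the Moore--Penrose inverse of $X$ by $X^\dagger$. Two facts are used without mention: each $\sigma_j$ is $1$-Lipschitz, and $|\ip{G}{Z}|\le\sqrt{\rank Z}\,\sigma_1(G)\norm{Z}$. If a function $g$ has an $M$-Lipschitz Hessian on a convex set containing $x$ and $y$, then the error bound for the trapezoidal rule gives
\begin{equation}
\label{eq:Trapezoid}
\left|g(y)-g(x)-\tfrac12\ip{\nabla g(x)+\nabla g(y)}{y-x}\right|\le\tfrac{M}{12}\norm{y-x}^3.
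\end{equation}

\subsection{Measures of B-stationarity}
The tangent cone to $\var$ at $X$ contains the subspace $\R^{m\times m}X+X\R^{n\times n}$. It equals this subspace if $\rank X=r$, and it contains all matrices of rank one otherwise \cite[Theorem~3.2]{SU15}. The orthogonal projection of $G$ onto the orthogonal complement of the subspace is
\[
\Pi_X(G):=(I_m-XX^\dagger)G(I_n-X^\dagger X).
\]
The usual measure $\s(X;f)$ is the norm of any projection of $-\nabla f(X)$ onto the tangent cone. Equivalently, it is the maximum of $\ip{-\nabla f(X)}{Z}$ over all tangent $Z$ such that $\norm{Z}\le1$. A point is \emph{B-stationary} if it is a zero of $\s(\cdot;f)$. For $\Theta>0$, define
\[
\chi_\Theta(X;f):=\max\{\s(X;f),\ \sigma_1(\nabla f(X))-\Theta\sigma_r(X)\}.
\]
This measures the violation of the fixed-point conditions of projected gradient descent with step size $1/\Theta$; see \cite{HLB20}. If $X_i\to X$ in $\var$ and $\chi_\Theta(X_i;f)\to0$, then $X$ is B-stationary. Indeed, if $\rank X=r$, then $\s(\cdot;f)$ is continuous at $X$, and otherwise $\sigma_r(X_i)\to0$ forces $\nabla f(X)=0$.

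\subsection{The ERFDR map}
The ERFD map \cite[Algorithm~3.1]{OA24} is an Armijo line search along a feasible segment. It has parameters $0<\underline\alpha\le\overline\alpha$, $\beta,c\in(0,1)$, $\kappa_1\in(0,\frac12]$, and $\kappa_2\in(0,1]$. For an objective $F$ and an input $X\in\var$, its trial points lie within distance $\overline\alpha\norm{\nabla F(X)}/\kappa_2$ of $X$. If $\nabla F$ is $L_F$-Lipschitz, then its output $\tilde X$ satisfies \cite[Corollary~3.2]{OA24}
\begin{equation}
\label{eq:ERFD}
F(X)-F(\tilde X)\ge c\kappa_1\min\{\underline\alpha,2\beta\kappa_2(1-c)/L_F\}\s(X;F)^2.
\end{equation}
The RFD map of \cite{OA23} is an instance with $\kappa_1=\frac12$. The CRFD map, which needs no large SVD, is an instance for which one can take $\kappa_1=1/\min\{m,n\}$ \cite[Definition~6.3 and Table~6.1]{OA24}.

In this paper, the ERFDR map \cite[Algorithm~4.1]{OA24} always attempts the rank reduction. Thus, it applies the ERFD map to $X$ and, if $\rank X=r$, to a best approximation $\hat X$ of rank $r-1$ of $X$, and it returns the better result.

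A function is called \emph{admissible} if it is the sum of $f$ and at most $r$ terms $\lambda\norm{\cdot-C}^2$ with $\lambda\in[0,1]$. Given $L\ge1$, the analysis refers to the following hypotheses, which are localized in Corollary~\ref{coro:Bounded}.
\begin{itemize}
\item[(H1)] $\nabla f$ is $L$-Lipschitz.
\item[(H2)] $\nabla f$ and $\nabla^2f$ are $L$-Lipschitz.
\end{itemize}
The gradient of an admissible function is $(L+2r)$-Lipschitz under (H1), and its Hessian is $L$-Lipschitz under (H2). The notation $a\lesssim b$ means that $a\le Kb$, where $K$ is bounded by a polynomial in $L$, $r$, and $1/\kappa_1$ whose coefficients depend only on the other line-search parameters. In particular, $m$ and $n$ enter only through $\kappa_1$.

\begin{lemma}
\label{lemma:ERFDR}
Assume \textup{(H1)}. If the ERFDR map, applied to $X\in\var$, decreases an admissible function $F$ by at most $D$, then
\[
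\s(X;F)\lesssim\sqrt D,\qquad\sigma_1(\nabla F(X))\lesssim\sqrt D+\sigma_r(X).
\]
\end{lemma}

\begin{proof}
The first bound follows from \eqref{eq:ERFD}. If $\rank X<r$, then it implies the second since $\sigma_1(\nabla F(X))\le\s(X;F)$. Otherwise, $\pm(\hat X-X)$ are tangent at $X$ and have norm $\sigma:=\sigma_r(X)$. Hence, $F(\hat X)-F(X)\le\sigma\s(X;F)+\frac{L+2r}{2}\sigma^2\lesssim D+\sigma^2$. The ERFD map sends $\hat X$ to a point where $F$ is at least $F(X)-D$. Thus, \eqref{eq:ERFD} yields $\sigma_1(\nabla F(\hat X))^2\le\s(\hat X;F)^2\lesssim D+\sigma^2$. Finally, $\norm{\nabla F(X)-\nabla F(\hat X)}\lesssim\sigma$.
\end{proof}

\section{The HB map}
\label{sec:HB}
The heavy-ball (HB) map moves the leading part of a matrix and leaves the remainder unchanged. Let $X\in\var$ and $1\le l\le\rank X$. Let $U\Sigma V^\top$ be a truncated SVD of rank $l$ of $X$, and let $E:=X-U\Sigma V^\top$. For $\xi=(A,B)\in\R^{m\times l}\times\R^{n\times l}$, define
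\[
U_\xi:=U+A\Sigma^{-1},\qquad V_\xi:=V+B\Sigma^{-1},\qquad\Phi(\xi):=U_\xi\Sigma V_\xi^\top+E\in\var.
\]
Then, $\Phi(0)=X$, and $g:=F\circ\Phi$ satisfies
\begin{equation}
\label{eq:Gradg}
\nabla g(\xi)=\big(\nabla F(\Phi(\xi))V_\xi,\ \nabla F(\Phi(\xi))^\top U_\xi\big).
\end{equation}

\begin{algorithm}[H]
\caption{$\mathrm{HB}(X;F,l,T)$}
\begin{algorithmic}[1]
\Require $X\in\var$, $1\le l\le\rank X$, and a positive integer $T$.
\State $\sigma\gets\min\{\sigma_l(X),1\}$;
\For{every $h\in\{1,\frac12,\frac14,\dots\}$ such that $h\ge1/T$}
\State From $\xi_0=v_0=0$, compute $v_{j+1}=v_j-h\nabla g(\xi_j)$ and $\xi_{j+1}=\xi_j+v_{j+1}$ for $0\le j<T$; as soon as $\norm{\xi_{j+1}}>\sigma$, discard $\xi_{j+1}$ and abandon this run;
\State If the run was not abandoned, form the \emph{average} $\Phi(\bar\xi)$, where $\bar\xi:=\frac1T\sum_{j=0}^{T-1}\xi_j$;
\EndFor
\State Return the averages and a \emph{best point}, i.e., a minimizer of $F$ among all the $\Phi(\xi_j)$.
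\end{algorithmic}
\end{algorithm}

Proposition~\ref{prop:HB} states that, if neither the ERFDR map nor the HB map makes much progress, then some average is almost stationary with respect to its leading part.

\begin{proposition}
\label{prop:HB}
Assume \textup{(H2)}. There exists $K_0$ with $4\le K_0\lesssim1$ such that the following holds. Let $F$ be admissible and $D>0$. Suppose that an application of the ERFDR map to $X$ and the best point of $\mathrm{HB}(X;F,l,T)$ both decrease $F$ by at most $D$, and that
\begin{equation}
\label{eq:HBconditions}
T\ge K_0,\qquad4T^3\sqrt D\le\min\{\sigma_l(X),1\}.
\end{equation}
Then, one of the averages is $\bar X=H+E$, where $\rank H=l$ and
\[
\sigma_l(H)\ge\tfrac12\sigma_l(X),\qquad\norm{\bar X-X}\le2T\sqrt D,\qquad\norm{\nabla F(\bar X)-\Pi_H(\nabla F(\bar X))}\le K_0\sqrt D/T.
\]
\end{proposition}

\begin{proof}
Let us first bound the derivatives of $g$ on the ball $\norm{\xi}\le\sigma$. On that ball, $\norm{\Phi(\xi)-X}\le2\norm{\xi}$, the derivative $\dd\Phi$ has norm at most $3$, and it is $(1/\sigma_l(X))$-Lipschitz. For $\zeta=(\dot A,\dot B)$,
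\[
\nabla^2g(\xi)[\zeta,\zeta]=\nabla^2F(\Phi(\xi))[\dd\Phi(\xi)\zeta,\dd\Phi(\xi)\zeta]+2\ip{\nabla F(\Phi(\xi))}{\dot A\Sigma^{-1}\dot B^\top}.
\]
Since $\sqrt D\le\sigma$, Lemma~\ref{lemma:ERFDR} gives $\sigma_1(\nabla F(\Phi(\xi)))\lesssim\sigma_l(X)$ and $\norm{\nabla g(0)}\le\sqrt2\s(X;F)\lesssim\sigma$. Hence, there exists a constant $1\le\Lambda\lesssim1$ such that $\norm{\nabla g(0)}\le\Lambda\sigma$ and, on the ball, $\nabla g$ is $\Lambda$-Lipschitz and $\nabla^2g$ is $(\Lambda/\sigma)$-Lipschitz. Define $K_0:=18\Lambda$. As $T\ge K_0$, one of the runs uses $h\in(\frac1{8\Lambda},\frac1{4\Lambda}]$. Consider that run and define $\delta:=2\sqrt{hD}$. Then, $\delta\le\sqrt D$ and $T\delta\le\sigma/4$.

Let us prove by induction that $\norm{v_j}\le\delta$ for all $j\le T$. Let $1\le j\le T$, and assume the bound for smaller indices. Then, $\norm{\xi_j}\le j\delta+h\norm{\nabla g(\xi_{j-1})}\le\frac\sigma4+\frac{5\sigma}{16}$, so $\xi_j$ is not discarded. Define $e_i:=g(\xi_i)+\frac1{2h}\ip{v_i}{v_{i+1}}$, so that $e_0=g(0)$. For $1\le i<j$, \eqref{eq:Trapezoid} gives
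\[
e_i-e_{i-1}=g(\xi_i)-g(\xi_{i-1})-\tfrac12\ip{\nabla g(\xi_{i-1})+\nabla g(\xi_i)}{v_i}\le\frac{\Lambda\delta^3}{12\sigma}.
\]
Thus, $e_{j-1}\le g(0)+D/2$. Since $h\nabla g(\xi_{j-1})=v_{j-1}-v_j$ and $\nabla g$ is $\Lambda$-Lipschitz,
\[
2g(0)-2D\le g(\xi_{j-1})+g(\xi_j)\le2e_{j-1}-\Big(\frac1h-\frac\Lambda2\Big)\norm{v_j}^2\le2g(0)+D-\frac3{4h}\norm{v_j}^2.
\]
Hence, $\norm{v_j}^2\le4hD$, which completes the induction.

It follows that $\norm{\bar\xi}\le T\delta$ and $\norm{\xi_j-\bar\xi}\le T\delta$. Moreover, $\sum_{j<T}\nabla g(\xi_j)=-v_T/h$. When each $\nabla g(\xi_j)$ is expanded at $\bar\xi$, the linear terms sum to zero, and therefore
\[
\norm{\nabla g(\bar\xi)}\le\frac{\delta}{hT}+\frac{\Lambda}{2\sigma}T^2\delta^2\le\frac{9\Lambda\sqrt D}{T}.
\]
Define $\bar X:=\Phi(\bar\xi)$, $H:=U_{\bar\xi}\Sigma V_{\bar\xi}^\top$, and $G:=\nabla F(\bar X)$. The singular values of $U_{\bar\xi}$ and $V_{\bar\xi}$ are at least $\frac34$. This gives the bound on $\sigma_l(H)$ and, by \eqref{eq:Gradg},
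\[
\norm{G-\Pi_H(G)}\le\norm{HH^\dagger G}+\norm{GH^\dagger H}\le\tfrac43\big(\norm{G^\top U_{\bar\xi}}+\norm{GV_{\bar\xi}}\big)\le2\norm{\nabla g(\bar\xi)}.\qedhere
\]
\end{proof}

\section{The REG and GAP maps}
\label{sec:Maps}
Throughout this section, $\eps=2^{-p}$ for a positive integer $p$. A \emph{step} is an application of the ERFDR map, an update within the HB map, or the examination of an average. The two maps below can \emph{report} a point, which immediately ends the current call and all calls that enclose it. A call that ends without a report is said to be \emph{complete}. From now on, the following rule is in force:
\begin{equation}
\label{eq:Rule}
\text{if the ERFDR map decreases its objective by at most $\eps^2$, then its input is reported.}
\end{equation}
The REG map is meant for the regular case, where $\sigma_r$ is large compared with $\eps$.

\begin{algorithm}[H]
\caption{$\mathrm{REG}(X;F,T)$}
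\begin{algorithmic}[1]
\Require $X\in\var$ and a positive integer $T$ such that $T=1$ or $T^4\eps\le\min\{\sigma_r(X),1\}$.
\State Choose $Y\in\mathrm{ERFDR}(X;F)$;
\If{$F(X)-F(Y)<T^2\eps^2$} \Comment{By \eqref{eq:Rule}, this implies $T\ge2$.}
\State Run $\mathrm{HB}(X;F,r,T)$;
\State If an average $\bar X$ satisfies $\norm{\bar X-X}\le T^2\eps$ and $\s(\bar X;F)\le\eps$, report $\bar X$;
\State Replace $Y$ with the best point of the HB map if this decreases $F(Y)$;
\EndIf
\State Return $Y$.
\end{algorithmic}
\end{algorithm}

The GAP map is used only if $r\ge2$. It involves the targeted speedup $\rho$, thresholds $\theta_0,\dots,\theta_{r-1}$, and radii $d_1,\dots,d_{r-1}$, defined by
\[
\rho:=\lfloor\eps^{-1/(20r-21)}\rfloor,\qquad\theta_j:=\eps\rho^{10j+4},\qquad d_j:=\eps\rho^{10j-1}.
\]
Since $\eps\rho^{19}\le\eps\rho^{20r-21}\le1$, it holds for all $j\in\{1,\dots,r-1\}$ that
\begin{equation}
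\label{eq:Scales}
\theta_{j-1}=\frac{d_j^2}{\theta_j}=\frac{d_j}{\rho^5},\qquad\theta_0^2\le\frac{\eps d_j}{\rho},\qquad d_j^2\le\frac\eps\rho,\qquad\theta_j^2\le\frac1\rho.
\end{equation}

\begin{algorithm}[H]
\caption{$\mathrm{GAP}_j(C;F)$}
\label{algo:GAP}
\begin{algorithmic}[1]
\Require $j\in\{1,\dots,r-1\}$ and $C\in\var$ such that $\sigma_{r-j}(C)\ge\theta_j$.
\State $F^+\gets F+\frac{\eps}{d_j}\norm{\cdot-C}^2$; $l\gets r-j$; $X\gets C$; $k\gets0$;
\While{$F(X)>F(C)-\eps d_j$}
\If{$\sigma_r(X)\ge\theta_0$}
\State $X\gets\mathrm{REG}(X;F^+,\rho)$;
\ElsIf{$\sigma_{l+1}(X)\ge\theta_{j-1}$} \Comment{This branch is never taken if $j=1$.}
\State $X\gets\mathrm{GAP}_{j-1}(X;F^+)$;
\Else \Comment{A \emph{slow} pass.}
\State Choose $Y\in\mathrm{ERFDR}(X;F^+)$;
\If{$\rho^2$ divides $k$} \Comment{A \emph{marked} pass.}
\State Replace $Y$ with the best point of $\mathrm{HB}(X;F^+,l,\rho^2)$ if this decreases $F^+(Y)$;
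\EndIf
\State $X\gets Y$; $k\gets k+1$;
\EndIf
\EndWhile
\State Return $X$.
\end{algorithmic}
\end{algorithm}

The statements below concern calls with objective $f$ and the calls nested in them, so all objectives are admissible. The \emph{decrease} of a complete call, or of an ERFDR application, is measured with its own objective.

\subsection{Basic properties}

\begin{lemma}
\label{lemma:Basic}
\begin{enumerate}
\item Every pass of the loop of Algorithm~\ref{algo:GAP} starts with $\norm{X-C}<d_j$, hence with $\sigma_l(X)>\theta_j-d_j\ge0$.
\item The decrease of a complete call is at least the sum of the decreases of the ERFDR applications that it contains.
\item Every call ends after $O(rp\,\eps^{-3/4})$ steps.
\end{enumerate}
\end{lemma}

\begin{proof}
The second statement is clear for the REG map. For the GAP map, argue by induction on $j$. No pass increases $F^+$, and
\begin{equation}
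\label{eq:Decreases}
F(C)-F(X)=F^+(C)-F^+(X)+\frac\eps{d_j}\norm{X-C}^2.
\end{equation}
This gives the first two statements. By \eqref{eq:Rule} and \eqref{eq:Decreases}, when a pass starts, the previous passes contain fewer than $d_j/\eps\le\eps^{-1/2}$ ERFDR applications. Hence, a call to $\mathrm{GAP}_j$ contains at most $j\eps^{-1/2}+1$ of them. Each is accompanied by at most one HB map, which has $T\le\eps^{-1/4}$ and takes $O(pT)$ steps.
\end{proof}

\begin{lemma}
\label{lemma:Report}
Assume \textup{(H1)}. There exists $\Theta\lesssim1$ such that every reported point $Z$ satisfies $\chi_\Theta(Z;f)\le\Theta\eps$.
\end{lemma}

\begin{proof}
Let $F$ be the objective in use when $Z$ is reported. Let us check that
\begin{equation}
\label{eq:Report}
\s(Z;F)\lesssim\eps,\qquad\sigma_1(\nabla F(Z))\lesssim\eps+\sigma_r(Z).
\end{equation}
If $Z$ is reported by \eqref{eq:Rule}, then this is Lemma~\ref{lemma:ERFDR}. Otherwise, $Z$ is an average in $\mathrm{REG}(X;F,T)$, so $\s(Z;F)\le\eps$ and $\norm{Z-X}\le T^2\eps\le\sigma_r(X)/4$. Lemma~\ref{lemma:ERFDR} at $X$ then gives $\sigma_1(\nabla F(Z))\lesssim T\eps+\sigma_r(X)+T^2\eps\lesssim\sigma_r(Z)$.

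If a call $\mathrm{GAP}_j(C;\cdot)$ is pending, then $\norm{Z-C}\le\rho^2\eps+d_1+\dots+d_j\le rd_j$ by Lemma~\ref{lemma:Basic}. The gradient of its quadratic term at $Z$ therefore has norm at most $2r\eps$. Thus, $\norm{\nabla F(Z)-\nabla f(Z)}\le2r^2\eps$, and \eqref{eq:Report} holds with $f$ in place of $F$.
\end{proof}

\subsection{Decrease per step}
Rule \eqref{eq:Rule} only ensures a decrease of $\eps^2$ per ERFDR application. The next two results show that, up to a constant and the factor $p$, the REG and GAP maps achieve a decrease of $T\eps^2$ and $\rho\eps^2$ per step, respectively.

\begin{proposition}
\label{prop:REG}
Assume \textup{(H2)}. If a complete call $\mathrm{REG}(X;F,T)$ takes $N$ steps and has decrease $D$, then $N\lesssim pD/(T\eps^2)$.
\end{proposition}

\begin{proof}
Since $N\lesssim pT$, it suffices to show that $\sqrt D>T\eps/K_0$. Suppose not. Then, the HB map is run, and $T>K_0$ because $D>\eps^2$. Moreover, $4T^3\sqrt D\le T^4\eps\le\min\{\sigma_r(X),1\}$. Proposition~\ref{prop:HB} with $l=r$ and $E=0$ provides an average such that $\norm{\bar X-X}\le T^2\eps$ and $\s(\bar X;F)\le\eps$. Thus, a point is reported, a contradiction.
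\end{proof}

\begin{proposition}
\label{prop:GAP}
Assume \textup{(H2)}. If a complete call to the GAP map takes $N$ steps and has decrease $D_*$, then $N\lesssim pD_*/(\rho\eps^2)$.
\end{proposition}

\begin{proof}
Consider $\mathrm{GAP}_j(C;F)$, and let $N_{\mathrm s}$ be the number of steps in its own slow passes. It suffices to prove that
\begin{equation}
\label{eq:Slow}
N_{\mathrm s}\le K_2\frac{p\,d_j}{\rho\eps}\quad\text{for some }K_2\lesssim1.
\end{equation}
Indeed, $D_*\ge\eps d_j$, and the decreases of the calls made by the other passes sum to at most $D_*$ by \eqref{eq:Decreases}. If $K_1$ is the constant of Proposition~\ref{prop:REG}, then induction on $j$ gives $N\le(K_1+jK_2)pD_*/(\rho\eps^2)$.

There are at most $d_j/\eps+1$ slow passes, each of $O(p\rho^2)$ steps. This gives \eqref{eq:Slow} if $\rho<K_0$, so assume that $\rho\ge K_0$. Let $X^1,\dots,X^M$ be the points at which the marked passes start. Then, $N_{\mathrm s}\lesssim p\rho^2M$, and the goal becomes
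\begin{equation}
\label{eq:Marked}
M\lesssim\frac{d_j}{\rho^3\eps}.
\end{equation}
For $a<M$, define $D_a:=F^+(X^a)-F^+(X^{a+1})$. Then, $D_a>\rho^2\eps^2$ by \eqref{eq:Rule}, and $\sum_{a<M}D_a<\eps d_j$ by \eqref{eq:Decreases}. Hence, at most $d_j/(\rho^3\eps)$ indices satisfy $D_a>\rho^3\eps^2$. The other indices are counted by means of the following claim: if $D\in[\rho^2\eps^2,\rho^3\eps^2]$ and $D_a,D_b\le D$, then
\begin{equation}
\label{eq:Claim}
|F^+(X^a)-F^+(X^b)|\lesssim\frac{d_j\sqrt D}{\rho^2}.
\end{equation}

Let us prove the claim. Since the pass starting at $X^a$ is slow,
\[
\sigma_l(X^a)\ge\theta_j/2,\qquad\sigma_{l+1}(X^a)<\theta_{j-1},\qquad\sigma_r(X^a)<\theta_0.
\]
The conditions \eqref{eq:HBconditions} hold with $T=\rho^2$ because $4T^3\sqrt D\le4\eps\rho^{15/2}\le\eps\rho^{14}/2\le\min\{\theta_j/2,1\}$. Proposition~\ref{prop:HB} provides $\bar X_a=H_a+E_a$ such that, with $G_a:=\nabla F^+(\bar X_a)$,
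\[
\norm{\bar X_a-X^a}\le2\theta_0,\quad\sigma_l(H_a)\ge\frac{\theta_j}4,\quad\norm{E_a}\le\sqrt r\,\theta_{j-1},\quad\norm{G_a-\Pi_{H_a}(G_a)}\lesssim\frac{\sqrt D}{\rho^2}.
\]
By Lemma~\ref{lemma:ERFDR}, $\sigma_1(\nabla F^+(X^a))\lesssim\theta_0$. Therefore,
\begin{equation}
\label{eq:Nearby}
\sigma_1(G_a)\lesssim\theta_0,\qquad|F^+(\bar X_a)-F^+(X^a)|\lesssim\theta_0^2\le\eps d_j/\rho.
\end{equation}
The same holds for the index $b$. Define $Z:=\bar X_b-\bar X_a$. By Lemma~\ref{lemma:Basic}, $\norm Z\lesssim d_j$ and $\norm{H_b-H_a}\lesssim d_j$. As $H_b=H_bH_b^\dagger H_b$ and $\Pi_{H_a}$ vanishes on $\R^{m\times m}H_a+H_a\R^{n\times n}$,
\[
\Pi_{H_a}(Z)=\Pi_{H_a}\big((H_b-H_a)H_b^\dagger(H_b-H_a)+E_b-E_a\big).
\]
By \eqref{eq:Scales}, this matrix has norm $\lesssim d_j^2/\theta_j+\theta_{j-1}=2d_j/\rho^5$. Its rank is at most $2r$. Thus,
\[
|\ip{G_a}{Z}|\le\norm{G_a-\Pi_{H_a}(G_a)}\norm Z+|\ip{G_a}{\Pi_{H_a}(Z)}|\lesssim\frac{d_j\sqrt D}{\rho^2}+\frac{\eps d_j}\rho.
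\]
By symmetry, $|\ip{G_b}{Z}|$ obeys the same bound. Apply \eqref{eq:Trapezoid} to $F^+$ between $\bar X_a$ and $\bar X_b$; the error term is $\lesssim d_j^3\le\eps d_j/\rho$. Together with \eqref{eq:Nearby} and $\eps/\rho\le\sqrt D/\rho^2$, this proves \eqref{eq:Claim}.

The values $F^+(X^a)$ such that $D_a\in(D/2,D]$ are pairwise at least $D/2$ apart. By \eqref{eq:Claim}, their number is $\lesssim1+d_j/(\rho^2\sqrt D)\le2d_j/(\rho^2\sqrt D)$. Summing over those $D=2^{-i}\rho^3\eps^2$, $i\in\N$, that are at least $\rho^2\eps^2$ yields \eqref{eq:Marked}.
\end{proof}

\section{The AERFDR algorithm and its convergence analysis}
\label{sec:AERFDR}
AERFDR (Algorithm~\ref{algo:AERFDR}) inserts calls to the REG and GAP maps into ERFDR. Each call is followed by as many plain ERFDR iterations as it took steps, which preserves the guarantees of ERFDR when $f$ is not smooth enough for momentum to help.

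\begin{algorithm}[H]
\caption{AERFDR on $\var$}
\label{algo:AERFDR}
\begin{algorithmic}[1]
\Require $X_0\in\var$ and an ERFDR map.
\State $p\gets1$; $N\gets0$;
\For{$i=0,1,2,\dots$}
\State $\eps\gets2^{-p}$; choose $Y_i\in\mathrm{ERFDR}(X_i;f)$;
\If{$N>0$}
\State $X_{i+1}\gets Y_i$; $N\gets N-1$;
\ElsIf{$r\ge2$, $\sigma_r(Y_i)<\theta_0$, and $\sigma_1(Y_i)\ge\theta_{r-1}$}
\State $X_{i+1}\gets\mathrm{GAP}_{r-1}(Y_i;f)$; $N\gets$ number of steps of this call;
\Else
\State $T\gets\max\{1,\lfloor(\min\{\sigma_r(Y_i),1\}/\eps)^{1/4}\rfloor\}$;
\label{line:T}
\State $X_{i+1}\gets\mathrm{REG}(Y_i;f,T)$; $N\gets$ number of steps of this call;
\EndIf
\EndFor
\Statex As soon as a point $Z$ is reported during iteration $i$, set $Z_p\gets Z$, $X_{i+1}\gets Y_i$, $p\gets p+1$, and $N\gets0$, and go to the next iteration.
\end{algorithmic}
\end{algorithm}

Let $t_p$ denote the total number of steps taken until $Z_p$ is reported.

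\begin{theorem}
\label{thm:Main}
Consider a run of AERFDR, where $\nabla f$ is locally Lipschitz continuous. Then, $(f(X_i))_{i\in\N}$ is nonincreasing, and every accumulation point of $(X_i)_{i\in\N}$ is B-stationary for \eqref{eq:Problem}.

Assume further that \textup{(H1)} holds and that $\Delta_f:=f(X_0)-\inf_{i\in\N}f(X_i)$ is finite. Then, there exists $\Theta\lesssim1$ such that, for every $p\ge1$, with $\eps=2^{-p}$, the point $Z_p$ is reported and the following holds.
\begin{enumerate}
\item $\chi_\Theta(Z_p;f)\le\Theta\eps$ and $t_p\lesssim(1+\Delta_f)\,\eps^{-2}$.
\item Under \textup{(H2)}, if $r\ge2$, then $t_p\lesssim(1+\Delta_f)\,p\,\eps^{-2+1/(20r-21)}$.
\item Under \textup{(H2)}, if $r=1$, then $t_p\lesssim(1+\Delta_f)\,p\,\eps^{-7/4}$.
\item Under \textup{(H2)}, if $f$ is convex and $\{Y_i\mid i\in\N\}$ has diameter $R$, then $t_p\lesssim(1+\Delta_f+R)\,p\,\eps^{-7/4}$.
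\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lemma:Basic}, every iteration ends, and $f(X_{i+1})\le f(Y_i)\le f(X_i)$. If $(X_i)_{i\in\N}$ has an accumulation point $X$, then $(f(X_i))_{i\in\N}$ converges, hence $f(X_i)-f(Y_i)\to0$. If $X$ were not B-stationary, then \cite[Lemma~4.1]{OA24} would bound $f(X_i)-f(Y_i)$ away from zero for all $X_i$ near $X$. That lemma applies because always attempting the rank reduction can only improve the output. This proves the first assertion.

The bound on $\chi_\Theta$ is Lemma~\ref{lemma:Report}. Since the claimed bounds on $t_p$ grow geometrically with $p$, it suffices to prove them for the steps taken while $p$ has a given value. Fix that value. Below, a \emph{call} is a complete call made directly by Algorithm~\ref{algo:AERFDR} with this $p$. Let $S$ be the total number of steps of the calls. By Lemma~\ref{lemma:Basic}, the number of steps to be bounded is $\lesssim S+p\eps^{-3/4}$. Every call that is not the last one is followed by as many iterations as it took steps, and each of them decreases $f$ by more than $\eps^2$. Hence, $S\lesssim\Delta_f\eps^{-2}+p\eps^{-3/4}$. Thus, $Z_p$ is reported, and statement~1 holds.

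Assume now (H2). Consider a call with input $Y$, decrease $D$, and $N$ steps. Define $\nu:=T$ for the REG map and $\nu:=\rho$ for the GAP map. In both cases, $\nu$ is at least the integer computed by the formula of line~\ref{line:T}. By Propositions~\ref{prop:REG} and~\ref{prop:GAP},
\begin{equation}
\label{eq:CallCost}
N\lesssim\frac{pD}{\nu\eps^2}.
\end{equation}
At most $\Delta_f/\eps$ calls have $D>\eps$, and they take $\lesssim\Delta_fp\,\eps^{-7/4}$ steps by Lemma~\ref{lemma:Basic}. This is within all the claimed bounds, so only the calls with $D\le\eps$ are considered from now on. The first ERFDR application of such a call has input $Y$, decrease at most $\eps$, and an objective whose gradient at $Y$ is $\nabla f(Y)$. Thus, by Lemma~\ref{lemma:ERFDR},
\begin{equation}
\label{eq:CallGradient}
\sigma_1(\nabla f(Y))\lesssim\sigma_r(Y)+\sqrt\eps,\qquad\text{hence}\qquad|f(Y)-f(0)|\lesssim\sigma_1(Y)^2+\eps.
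\end{equation}
Moreover, by monotonicity, calls whose values $f(Y)$ lie in an interval of length $\lambda$ have a total decrease of at most $\lambda+\eps$.

Let us prove statement~2. By \eqref{eq:CallCost}, the calls with $\nu\ge\rho$ take $\lesssim p\Delta_f/(\rho\eps^2)$ steps. A call with $\nu<\rho$ is a REG call with $\sigma_r(Y)<\theta_0$, hence with $\sigma_1(Y)<\theta_{r-1}$. By \eqref{eq:CallGradient} and \eqref{eq:Scales}, $|f(Y)-f(0)|\lesssim1/\rho$. These calls therefore have total decrease $\lesssim1/\rho$ and take $\lesssim p/(\rho\eps^2)$ steps. Finally, $\rho\ge\frac12\eps^{-1/(20r-21)}$.

Let us prove statements~3 and~4, with $R:=0$ in the former. The calls with $\sigma_r(Y)>1$ have $\nu\ge\frac12\eps^{-1/4}$ and take $\lesssim p\Delta_f\eps^{-7/4}$ steps. For $b\in\{1,\frac12,\dots,\eps\}$, consider the calls such that $\max\{\sigma_r(Y),\eps\}\in(b/2,b]$. They satisfy $(b/\eps)^{1/4}\lesssim\nu$, and their values $f(Y)$ lie in an interval of length $\lesssim(1+R)(b+\sqrt\eps)$. If $r=1$, this follows from the second bound in \eqref{eq:CallGradient}. If $f$ is convex, it follows from the first, since any two inputs satisfy $f(Y)-f(Y')\le\ip{\nabla f(Y)}{Y-Y'}\le\sqrt{2r}\,\sigma_1(\nabla f(Y))R$. By \eqref{eq:CallCost}, these calls take
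\[
\lesssim(1+R)\,p\,\eps^{-7/4}\big(b^{3/4}+\eps^{1/2}b^{-1/4}\big)
\]
steps. Summing over $b$ completes the proof.
\end{proof}

The setting of \cite[Theorem~4.3]{OA24}, with local Lipschitz continuity and a bounded sequence, reduces to that of Theorem~\ref{thm:Main}.

\begin{corollary}
\label{coro:Bounded}
Assume that $\nabla f$ is locally Lipschitz continuous and that $(X_i)_{i\in\N}$ is bounded. Then, $(Z_p)_{p\ge1}$ is infinite and bounded, and its accumulation points are B-stationary. Let $Z(t)$ be the last point reported within $t$ steps. There exists $\Theta$ such that $\chi_\Theta(Z(t);f)=O(t^{-1/2})$. If $\nabla^2f$ is locally Lipschitz continuous, then
\[
\s(Z(t);f)\le\chi_\Theta(Z(t);f)=O\Big(\Big(\frac{\log t}{t}\Big)^{\vartheta}\Big),\qquad
\vartheta:=\begin{cases}\frac47&\text{if $r=1$ or $f$ is convex},\\[2pt]\frac12+\frac1{80r-86}&\text{otherwise}.\end{cases}
\]
\end{corollary}

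\begin{proof}
By the bound on the trial points of the ERFD map, $(Y_i)_{i\in\N}$ is bounded. By Lemma~\ref{lemma:Basic}, the inputs of the nested calls lie within distance $r$ of $Y_i$. The points of the HB map lie within distance $2$ of its input. Thus, a single ball contains all points at which $f$ or $\nabla f$ is evaluated. Multiplying $f$ by a smooth compactly supported function equal to $1$ near that ball leaves the run unchanged, and makes (H1) or (H2) hold. The proof of Theorem~\ref{thm:Main} uses convexity only through the gradient inequality between the points $Y_i$, which is unaffected. The rates follow by inverting the bounds on $t_p$.
\end{proof}

\section{A lower bound}
\label{sec:Lower}
Following \cite{CDHS1}, call a first-order method \emph{zero-respecting} if a row or column of a matrix that it queries or outputs can be nonzero only if it is nonzero in $X_0$ or in a gradient evaluated earlier. Infeasible queries are allowed. Projected gradient descent, RFDR, CRFDR, and AERFDR built on either of the last two are zero-respecting.

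\begin{theorem}
\label{thm:Lower}
Let $r\ge2$, $\Theta>0$, and $\tau<11/6$. For every small enough $\eps>0$, there exist $m$, $n$, $X_0\in\var$, and a function $f$ satisfying \textup{(H2)} with $L=1$ and $f(X_0)-\inf f\le1$ such that every zero-respecting method needs at least $\eps^{-\tau}$ gradients to find $X\in\var$ with $\chi_\Theta(X;f)\le\eps$.
\end{theorem}

The function is a zero-chain, i.e., its variables can only be discovered in sequence \cite{CDHS1}. The potential of the units below is adapted from \cite{CDHS2}, the long quadratic links from \cite{LTZJ21}, and the gates from \cite{ACDFSW23}. The new feature is that the quartic part of the potential is created by the rank constraint, so it adds nothing to the Lipschitz constant of $\nabla^2f$. Except for the notation of Section~\ref{sec:Preliminaries}, symbols are local to this section.

\subsection{Construction}
Let $\ell$ be a large integer, $d:=\ell^2$, $q:=\lfloor d/\ln d\rfloor$, and $\eta:=1/\ln^2d$. The symbols $O$ and $o$ refer to $\ell\to\infty$ and are uniform in all indices.

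\paragraph{Links.}
For $w\in\R^{3\ell}$, let $\pi_-(w)$ and $\pi_+(w)$ be the sums of the first and last $\ell$ entries of $w$, divided by $\sqrt\ell$. Define $\mathcal E(w):=\sum_i(w_{i+1}-w_i)^2$ and, for $u,u'\in\R$,
\[
Q(u,w,u'):=\frac12\mathcal E(w)+\frac1{2d}(\pi_-(w)-u)^2+\frac1{2d}(\pi_+(w)-u')^2.
\]
Any two entries of $w$ differ by at most $\sqrt{3\ell\mathcal E}$. Hence, $(\pi_+-\pi_-)^2\le3d\mathcal E$ and
\begin{equation}
\label{eq:Poincare}
\norm w^2\le6\pi_-^2+18d\mathcal E\le12u^2+36dQ.
\end{equation}
The minimum of $Q$ over $w$ is a nonnegative quadratic form in $(u,u')$ that vanishes if $u=u'$, so it equals $\gamma(u-u')^2/(2d)$ for some $\gamma$. Constant vectors $w$ show that $\gamma\le\frac12$, and the Cauchy--Schwarz inequality shows that $\gamma\ge\frac15$. By \eqref{eq:Poincare} with $u=u'=0$, $Q$ is $\frac1{18d}$-strongly convex in $w$. Thus, if $\norm{\nabla_wQ}\le\eta$, then $w$ is within $18d\eta$ of the minimizer, and
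\begin{equation}
\label{eq:Link}
\partial_uQ=\gamma(u-u')/d+O(\eta),\qquad\partial_{u'}Q=\gamma(u'-u)/d+O(\eta).
\end{equation}

\paragraph{Variables.}
For each $J\in\{1,\dots,d^4\}$, there are a scalar $y_J$, \emph{units} labeled $(J,j)$ for $1\le j\le2q$, and vectors $w_{J,j}\in\R^{3\ell}$ for $1\le j<2q$. Let $\mathcal I$ be the set of the labels of the units and of the scalar entries of $(y,w)$. There is also a square matrix, indexed by $\{0\}\cup\mathcal I$,
\[
W=\begin{bmatrix}a&b^\top\\b'&M\end{bmatrix},\qquad\text{with which are associated}\quad z:=\frac{b+b'}2,\quad\mu:=\ell\,(M_{\iota\iota})_{\iota\in\mathcal I}.
\]
Write $z_J:=(z_{J,1},\dots,z_{J,2q})$, $x_J:=y_J/d^2$, $x_0:=2$, and $\mathcal Q:=\sum_{J,j}Q(z_{J,j},w_{J,j},z_{J,j+1})$.

\paragraph{Gates.}
Fix a smooth nondecreasing function $\phi$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Define $\psi_J:=\phi(x_{J-1})\,\phi\big(3-2\sum_{I\ge J}x_I^4\big)$ and
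\[
\Gamma:=\sum_J\psi_J\,\phi\Big(3-\frac{\norm{z_J}^2}{d^4}\Big)\Big(\frac{\norm{z_J}^2}d+z_{J,1}+x_J\sum_{j>q}z_{J,j}\Big).
\]
If $\psi_J\ne0$, then $x_{J-1}>1$ and $\sum_{I\ge J}x_I^4<1$. Hence, at every point, at most one gate $\psi_J$ is nonzero, and the others vanish with all their derivatives. Where $\sum_{I\ge J}x_I^4\le1$, the first three derivatives of that sum have operator norm at most $24$. It follows that $\Gamma/d^3$, as a function of $(y,z)/d^2$, is $O(1)$ together with its first three derivatives.

\paragraph{Objective.}
Fix a smooth function $\Upsilon$ such that $\Upsilon(0)=0$, $\Upsilon'(x)=x^2$ if $|x|\le2$, $\Upsilon'(x)=-x$ if $|x|\ge3$, and $\Upsilon'(x)\ge1$ if $x\le-2$. Define
\[
H(y,w,W):=\frac{(a-\ell^3)^2+\norm{b-b'}^2}2+\frac{\norm M^2+\norm z^2+\norm{\mu-z}^2}{2d}+\mathcal Q-d^2\sum_J\Upsilon(x_J)-\Gamma.
\]
There is a constant $L_0\ge1$, independent of $\ell$, such that
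\begin{equation}
\label{eq:HardConstants}
\nabla H\text{ is $L_0$-Lipschitz},\qquad\nabla^2H\text{ is $L_0d^{-3}$-Lipschitz},\qquad H(0)-\inf H\le L_0d^6.
\end{equation}
For fixed $\ell$, $H$ is the sum of a positive definite quadratic form and a function with bounded gradient.

\subsection{Absence of early stationary points}

\begin{lemma}
\label{lemma:Hard}
Let $\Theta'>0$. If $\ell$ is large enough, then no $(y,w,W)$ with $\rank W\le1$ and $y_{d^4}=0$ satisfies both $|a-\ell^3|\le\eta+\Theta'\norm W$ and
\begin{equation}
\label{eq:HardStationary}
|\ip{\nabla H}{(\dot y,\dot w,\dot W)}|\le\eta\norm{(\dot y,\dot w,\dot W)}
\end{equation}
for all $\dot y$, all $\dot w$, and all $\dot W$ of the form $AW+WA'$.
\end{lemma}

\begin{proof}
Suppose that such points exist for arbitrarily large $\ell$.

\emph{The entry $a$ dominates $W$.} Define $\omega^2:=d\norm{b-b'}^2+\norm M^2+\norm z^2+\norm\mu^2+d\mathcal Q$. By \eqref{eq:Poincare}, $\norm w=O(\omega)$. Let $z_*$ be $z_J$ if $\psi_J\ne0$, and $0$ if all gates vanish. Then, $\ip{\nabla_z\Gamma}{z}=O(\norm{z_*}^2/d+\sqrt q\,\omega)$. Apply \eqref{eq:HardStationary} with $\dot y=0$, $\dot w=w$, and $A=A'=\diag(0,I)$. Since $\norm z^2+\ip{\mu-z}{2\mu-z}\ge\frac12(\norm z^2+\norm\mu^2)$, this gives
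\[
\omega^2=O(\norm{z_*}^2+d\sqrt q\,\omega).
\]
As $\rank W\le1$, it holds that $z_\iota^2=aM_{\iota\iota}+(b_\iota-b'_\iota)^2/4$, so $\norm{z_*}^2\le|a|\sqrt{2q/d}\,\omega+\omega^2/(4d)$. Therefore,
\[
\omega=O\big(\sqrt{q/d}\,(|a|+\ell^3)\big)=o(|a|+\ell^3).
\]
The bound on $|a-\ell^3|$ now implies $\ell^3=O(|a|)$. Next, \eqref{eq:HardStationary} in the direction $(0,w,W)$ gives $a(a-\ell^3)=O(\omega^2/d+\sqrt q\,\omega+\eta|a|)=o(a^2)$. In conclusion,
\begin{equation}
\label{eq:Apriori}
a=(1+o(1))\ell^3,\qquad\omega=O(d\sqrt q)=o(a),\qquad\norm{b-b'}=o(d).
\end{equation}

\emph{One gate is open, and one of its units is small.} By \eqref{eq:Apriori}, the factors $\phi(3-\norm{z_J}^2/d^4)$ are locally equal to $1$, and $\norm{\nabla_y\Gamma}=O(q/d)=o(1)$. Hence, $\sum_I\Upsilon'(x_I)^2=o(1)$. Let $J-1\ge0$ be the largest index such that $x_{J-1}\ge2$. Then, $J\le d^4$ and $\sum_{I\ge J}x_I^4=o(1)$. Thus, $\psi_J=1$ and $\nabla\psi_J=0$. With $\zeta_j:=z_{J,j}/d$,
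\[
\partial_{y_J}H=-x_J^2-\frac1d\sum_{j>q}\zeta_j\ge-\eta.
\]
Since $\eta d=o(q)$, some $\zeta_j$ is at most $1$.

\emph{The units satisfy a recurrence.} For $\iota=(J,j)$, apply \eqref{eq:HardStationary} with $\dot y=0$, $\dot w=0$, $A=e_\iota e_0^\top/a$, and $A'=A^\top$. Then, $\dot a=0$, $\dot b=\dot b'=e_\iota$, and $\dot M=(e_\iota b^\top+b'e_\iota^\top)/a$, so $\norm{\dot W}=O(1)$. Only the entry $\iota$ of $\mu$ varies. By $M=b'b^\top/a$ and \eqref{eq:Apriori},
\[
\frac{\mu_\iota}d=\zeta_j^2+o(1+\zeta_j^2),\qquad\dot\mu_\iota=(2+o(1))\zeta_j,\qquad\frac{\ip M{\dot M}}d=o(1+|\zeta_j|).
\]
Thus, the derivative of the second fraction in $H$ is $\zeta_j+(\zeta_j^2-\zeta_j)(2\zeta_j-1)+o(1+|\zeta_j|^3)$. That of $\Gamma$ is $2\zeta_j+\mathbf 1_{j=1}+o(1)$. Define $\delta_j:=\zeta_{j+1}-\zeta_j$ for $1\le j<2q$ and $\delta_0=\delta_{2q}:=0$. By \eqref{eq:Link},
\begin{equation}
\label{eq:Recurrence}
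\gamma(\delta_j-\delta_{j-1})=\zeta_j^2(2\zeta_j-3)-\mathbf 1_{j=1}+o(1+|\zeta_j|^3),\qquad1\le j\le2q.
\end{equation}

\emph{Contradiction.} The left-hand side of \eqref{eq:Recurrence} is nonpositive where $\zeta_j$ is maximal and nonnegative where it is minimal. Hence, $-o(1)\le\zeta_j\le2$ for all $j$. Let $j$ be the first index such that $\zeta_j\le1$. Recall that $1/\gamma\in[2,5]$, and note that $\zeta^2(2\zeta-3)\le-\zeta^2$ if $\zeta\le1$. If $j=1$, then $\delta_j\le-2+o(1)$. Otherwise, $\delta_{j-1}<\zeta_j-1$, so $\delta_j\le\zeta_j-1-2\zeta_j^2+o(1)$. In both cases, $\delta_j\le-\frac78+o(1)$. Thus, $j<2q$ and $\zeta_{j+1}\le\frac18+o(1)$. By \eqref{eq:Recurrence} again, $\delta_{j+1}\le-\frac78+o(1)$. Thus, $j+1<2q$ and $\zeta_{j+2}\le-\frac34+o(1)$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:Lower}]
Let $m=n:=r+|\mathcal I|$. For $S>0$, partition
\[
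X=\begin{bmatrix}X_{11}&X_{12}\\X_{21}&W\end{bmatrix},\qquad\tilde X_0:=\begin{bmatrix}SI_{r-1}&0\\0&0\end{bmatrix}.
\]
Store each entry of $(y,w)$ in the first row of $X_{12}$, in the column that bears its label. Let $\tilde f(X)$ be $H(y,w,W)$ plus half the sum of the squares of all other entries of $X-\tilde X_0$. As a function of $X-\tilde X_0$, it does not depend on $S$, and it satisfies \eqref{eq:HardConstants}.

Let $\Theta':=L_0\Theta$, and fix $\ell$ as in Lemma~\ref{lemma:Hard}. Let us show that, for some $S$, no $X\in\var$ satisfies both $y_{d^4}=0$ and $\chi_{\Theta'}(X;\tilde f)\le\eta$. Otherwise, consider such points as $S\to\infty$. Let $X'$ be $X$ with its first $r-1$ columns set to zero. Since $\pm X'$ are tangent, $\ip{\nabla\tilde f(X)}{X'}\le\eta\norm{X'}$. By the remark after \eqref{eq:HardConstants}, $X'$ remains bounded. Hence, so do $\sigma_r(X)\le\norm{X'}$, then $\nabla\tilde f(X)$, and then $X-\tilde X_0$. Pass to a subsequence along which $X-\tilde X_0$ converges.

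The Schur complement $W_S:=W-X_{21}X_{11}^{-1}X_{12}$ has rank at most one, has the same limit as $W$, and satisfies $\sigma_r(X)\le\norm{W_S}$. Thus, $|a-\ell^3|\le\sigma_1(\nabla\tilde f(X))\le\eta+\Theta'\norm{W_S}$. Moreover, for all $A$, $A'$, and $B$, the subspace $\R^{m\times m}X+X\R^{n\times n}$ contains
\[
\begin{bmatrix}0&0\\-AX_{21}X_{11}^{-1}&A\end{bmatrix}X+X\begin{bmatrix}0&X_{11}^{-1}(B-X_{12}A')\\0&A'\end{bmatrix}=\begin{bmatrix}0&B\\0&AW_S+W_SA'+X_{21}X_{11}^{-1}B\end{bmatrix}.
\]
Since $X_{11}^{-1}\to0$, the limit of $(y,w,W)$ satisfies \eqref{eq:HardStationary}, which contradicts Lemma~\ref{lemma:Hard}.

Let us now count the gradients needed, from $\tilde X_0$, to make $y_{d^4}$ nonzero. Call a label \emph{active} in a matrix if its row or column is nonzero. A label that is inactive in $X$ can be active in $\nabla\tilde f(X)$ only in the following cases:
\begin{enumerate}
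\item it shares one of the squares in $\mathcal Q$ with an active label;
\item it is $(J,1)$, and either $J=1$ or $y_{J-1}\ne0$;
\item it shares a product $x_Jz_{J,j}$, $j>q$, with an active label.
\end{enumerate}
Hence, for $J=1,\dots,d^4$ in turn, the $\ell$ middle entries of each of $w_{J,1},\dots,w_{J,q}$ are discovered one at a time before $y_J$ is. This takes at least $d^4q\ell=d^{11/2+o(1)}$ gradients.

Finally, define $f(X):=\tilde f(d^3X)/(L_0d^6)$ and $X_0:=\tilde X_0/d^3$. Then, (H2) holds with $L=1$, $f(X_0)-\inf f\le1$, and $\chi_\Theta(X;f)=\chi_{\Theta'}(d^3X;\tilde f)/(L_0d^3)$. Choosing the largest $\ell$ such that $\eta/(L_0d^3)\ge\eps$ gives $d=\eps^{-1/3+o(1)}$, and the result follows.
\end{proof}

\section{Computational cost}
\label{sec:Cost}
Suppose that AERFDR is built on the CRFDR map. A step is then one of the following operations.
\begin{enumerate}
\item An application of the CRFDR map with a rank reduction attempt, whose cost is given in \cite[Table~7.1]{OA24}.
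\item An update of the HB map. By \eqref{eq:Gradg}, it needs one evaluation of the objective and of its gradient, at a feasible point, and $O(mnr)$ flops.
\item The examination of an average, which needs one gradient, orthonormal bases of two factors with $r$ columns, and $O(mnr)$ flops.
\end{enumerate}
Every point produced by the HB map is available as a product of two factors with at most $r$ columns. Its SVD can thus be obtained from two thin QR factorizations and one SVD of size at most $r$. The quadratic terms of the pending GAP calls can be merged into a single one. Therefore, AERFDR never decomposes a matrix whose dimensions both exceed $r$. It has no parameter besides those of the line search. With $\kappa_1=1/\min\{m,n\}$, the constants in Theorem~\ref{thm:Main} are polynomial in $L$ and $\min\{m,n\}$. If the RFDR map is used instead, which allows large truncated SVDs, then they do not depend on $m$ and $n$ at all.

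\section{Conclusion}
\label{sec:Conclusion}
The rate $O(t^{-1/2})$ for B-stationarity on $\var$ can be improved for every rank, without large SVDs and without any assumption on the singular values of the iterates. The improvement requires a locally Lipschitz continuous Hessian; without it, AERFDR retains the accumulation property and the rate of CRFDR. For convex objectives and for $r=1$, the complexity exponent is $7/4$.

For general objectives satisfying (H2) and each fixed $r\ge2$, Theorems~\ref{thm:Main} and~\ref{thm:Lower} place the optimal exponent of zero-respecting methods, for the measure $\chi_\Theta$ and with constants independent of $m$ and $n$, in the interval
\[
\Big[\frac{11}6,\ 2-\frac1{20r-21}\Big].
\]
It is thus strictly larger than the exponent $7/4$ of unconstrained problems and strictly smaller than the exponent $2$ of problems with general convex constraints. Its exact value, and whether it tends to $2$ as $r$ grows, are not determined here. The practical performance of AERFDR has not been tested.

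\begin{thebibliography}{99}
\small
\bibitem{ACDFSW23} Y.~Arjevani, Y.~Carmon, J.~C. Duchi, D.~J. Foster, N.~Srebro, and B.~Woodworth, \emph{Lower bounds for non-convex stochastic optimization}, Math. Program., 199 (2023).
\bibitem{CDHS18} Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford, \emph{Accelerated methods for nonconvex optimization}, SIAM J. Optim., 28 (2018).
\bibitem{CDHS1} Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford, \emph{Lower bounds for finding stationary points I}, Math. Program., 184 (2020).
\bibitem{CDHS2} Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford, \emph{Lower bounds for finding stationary points II: first-order methods}, Math. Program., 185 (2021).
\bibitem{CB23} C.~Criscitiello and N.~Boumal, \emph{An accelerated first-order method for non-convex optimization on manifolds}, Found. Comput. Math., 23 (2023).
\bibitem{HLB20} W.~Ha, H.~Liu, and R.~F. Barber, \emph{An equivalence between critical points for rank constraints versus low-rank factorizations}, SIAM J. Optim., 30 (2020).
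\bibitem{HMT26} H.~Hamaguchi, N.~Marumo, and A.~Takeda, \emph{The $\Omega(\varepsilon^{-2})$ complexity barrier for nonconvex constrained optimization despite higher-order smoothness}, arXiv:2612.32206, 2026.
\bibitem{Josz23} C.~Josz, \emph{Global convergence of the gradient method for functions definable in o-minimal structures}, Math. Program., 202 (2023).
\bibitem{LS26} M.~Lapucci and D.~Scuppa, \emph{Fully convergent projection-based methods with momentum under nonconvex geometric constraints}, arXiv:2607.22510, 2026.
\bibitem{LKB23} E.~Levin, J.~Kileel, and N.~Boumal, \emph{Finding stationary points on bounded-rank matrices: a geometric hurdle and a smooth remedy}, Math. Program., 199 (2023).
\bibitem{LL23} H.~Li and Z.~Lin, \emph{Restarted nonconvex accelerated gradient descent: no more polylogarithmic factor in the $O(\epsilon^{-7/4})$ complexity}, J. Mach. Learn. Res., 24 (2023).
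\bibitem{LTZJ21} H.~Li, Y.~Tian, J.~Zhang, and A.~Jadbabaie, \emph{Complexity lower bounds for nonconvex-strongly-concave min-max optimization}, NeurIPS, 2021.
\bibitem{MT} N.~Marumo and A.~Takeda, \emph{Universal heavy-ball method for nonconvex optimization under H\"older continuous Hessians}, arXiv:2303.01073, 2023.
\bibitem{OA23} G.~Olikier and P.-A. Absil, \emph{An apocalypse-free first-order low-rank optimization algorithm with at most one rank reduction attempt per iteration}, SIAM J. Matrix Anal. Appl., 44 (2023).
\bibitem{OA24} G.~Olikier and P.-A. Absil, \emph{Computing Bouligand stationary points efficiently in low-rank optimization}, arXiv:2409.12298, 2024.
\bibitem{OGA} G.~Olikier, K.~A. Gallivan, and P.-A. Absil, \emph{Low-rank optimization methods based on projected projected-gradient descent that accumulate at Bouligand stationary points}, arXiv:2201.03962.
\bibitem{OW} G.~Olikier and I.~Waldspurger, \emph{Projected gradient descent accumulates at Bouligand stationary points}, arXiv:2403.02530, 2024.
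\bibitem{SU15} R.~Schneider and A.~Uschmajew, \emph{Convergence results for projected line-search methods on varieties of low-rank matrices via {\L}ojasiewicz inequality}, SIAM J. Optim., 25 (2015).
\bibitem{TMC21} T.~Tong, C.~Ma, and Y.~Chi, \emph{Accelerating ill-conditioned low-rank matrix estimation via scaled gradient descent}, J. Mach. Learn. Res., 22 (2021).
\bibitem{Zhou26} D.~Zhou, \emph{Sharp first-order lower bounds for higher-order smooth nonconvex optimization}, arXiv:2606.05438, 2026.
\end{thebibliography}
\end{document}
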